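# Log Neural Controlled Differential Equations at Finite Width: How Much Difference Do the Lie Brackets Make?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural rough differential equation (NRDE) of depth $N$ assigns an independent vector field to every coordinate of the truncated log-signature. A Log-NCDE chooses one vector field per channel and obtains the rest as iterated Lie brackets. We show that every NRDE of hidden dimension $u$ is a uniform limit of Log-NCDEs of hidden dimension $u+n+N-1$, where $n$ is the dimension of the log-signature of depth $\lfloor N/2\rfloor$. Under a rank condition this improves to $\max\{u,n\}+N-1$, which is shown to be asymptotically optimal. The core of the proof is a flexibility theorem: subject to linear independence up to half the depth, and after adding $N-1$ coordinates, all Lie brackets of length at most $N$ can be prescribed simultaneously with arbitrarily small uniform error.

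## 1. Introduction

### 1.1. Expressivity at Finite Hidden Dimension

Neural controlled differential equations (NCDEs) model a time series through a hidden state driven by a path (Kidger et al., 2020). For long time series, the path can be summarised over intervals by its log-signature, as in NRDEs (Morrill et al., 2021) and Log-NCDEs (Walker et al., 2024). Log-NCDEs use a much smaller output layer than NRDEs. Walker et al. (2024) argue that no expressivity is lost, because NCDEs are universal approximators.

However, the universality theorems for these models let the hidden dimension grow without bound as the error decreases (Kidger et al., 2020; Cirone et al., 2024; Walker et al., 2026). They do not say whether Log-NCDEs of any fixed hidden dimension can reproduce a given NRDE. This paper shows that they can, and finds the dimension required.

### 1.2. NRDEs and Log-NCDEs

Let $X:[0,T]\to\mathbb R^v$ have bounded variation and let $0=t_0<\dots<t_M=T$. On $[t_i,t_{i+1}]$, both models solve

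$$\dot h_t=F(h_t)\lambda_t,\qquad \lambda_t=\frac{\log S^N(X)_{[t_i,t_{i+1}]}}{t_{i+1}-t_i},\tag{1}$$

where $h_t\in\mathbb R^u$ and $\log S^N$ is the depth-$N$ log-signature, which has dimension $\beta(v,N)$. In a NRDE, $F(h)$ is an unconstrained $u\times\beta(v,N)$ matrix. In a Log-NCDE, $F=\bar f$, whose columns are the iterated Lie brackets of $v$ vector fields $f_1,\dots,f_v$. Matching a NRDE's vector field therefore imposes $u\beta(v,N)$ differential equations on $uv$ unknown functions.

### 1.3. Uniform Limits of Lie Brackets

The Lie bracket is discontinuous in the uniform norm. On $\mathbb R$, the fields $f_1=\varepsilon\cos(h/\varepsilon^2)$ and $f_2=\varepsilon\sin(h/\varepsilon^2)$ tend to zero, while $[f_1,f_2]=1$. This is a version of Polterovich's example for Poisson brackets (Humilière, 2009). Poisson brackets nevertheless retain some rigidity under uniform limits (Cardin & Viterbo, 2008; Entov & Polterovich, 2007). Our question is how far the flexibility in this example extends to many vector fields and brackets of every length.

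Two lines of work are related. Oscillating the *control* produces motion along the brackets of fixed vector fields (Liu, 1997), whereas here the control is given and the vector fields oscillate. Convex integration makes the brackets of three or more vector fields as linearly independent as possible (Martínez-Aguinaga, 2023), but does not prescribe their values.

### 1.4. Contributions

Section 3.1 bounds the hidden dimension a Log-NCDE needs to reproduce a NRDE. The bounds are independent of the accuracy and of the length of the time series, and show that the worst case has order $u+v^{\lfloor N/2\rfloor}$. Section 3.2 presents the flexibility theorem behind the upper bounds, including conditions under which one extra hidden unit, or none, is enough. Section 3.3 shows that extra units can be necessary for approximating the vector field, and that approximating a NRDE which violates the bracket relations forces the $\mathrm{Lip}(\gamma)$ norm to diverge.

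## 2. Mathematical Background

### 2.1. The Free Lie Algebra

Throughout, $v\ge2$ and $N\ge2$. Let $\mathfrak L_d$ be the degree-$d$ part of the free Lie algebra on $e_1,\dots,e_v$. Let $\mathfrak L^N=\mathfrak L_1\oplus\dots\oplus\mathfrak L_N$, so that $\beta(v,N)=\dim\mathfrak L^N$, and set $\beta(v,0)=0$. Fix a Hall basis $\hat e_1<\hat e_2<\cdots$, ordered by degree, and declare it orthonormal. We use four standard facts (Reutenauer, 1993; Friz & Victoir, 2010, Chapter 7).

1. The brackets $[e_i,w]$ with $w\in\mathfrak L_d$ span $\mathfrak L_{d+1}$, and $\dim\mathfrak L_d\sim v^d/d$ as $v\to\infty$.
2. For Hall elements $a$ and $b$, the bracket $[a,b]$ is a Hall element exactly when $a<b$ and either $b$ is a letter or $b=[b',b'']$ with $b'\le a$.
3. (Poincaré–Birkhoff–Witt.) Each word of length $d$ is a linear combination of ordered products of Hall elements of total degree $d$.
4. (Chow.) Each element of $\mathfrak L^N$ is the depth-$N$ log-signature of a piecewise linear path.

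### 2.2. Bracket Fields

Vector fields act on functions as derivations, and $[a,b]=(Db)a-(Da)b$.

**Definition 2.1.** A *depth-$N$ field* on $K\subset\mathbb R^u$ is a continuous map $F:K\to\mathrm{Hom}(\mathfrak L^N,\mathbb R^u)$. We write $F_w=F(\cdot)w$. The *bracket field* $\bar f$ of smooth vector fields $f=(f_1,\dots,f_v)$ is defined by $\bar f(\cdot)w=f_w$, where $f_{e_i}=f_i$ and $f_{[a,b]}=[f_a,f_b]$.

**Definition 2.2.** A depth-$N$ field $F$ on a compact set $K\subset\mathbb R^u$ is *attainable with $s$ spare units* if $F\oplus0:(x,z)\mapsto(F(x),0)$ is a uniform limit on $K\times[-1,1]^s$ of bracket fields on $\mathbb R^{u+s}$.

### 2.3. Holonomic Approximation

We need the following case of the holonomic approximation theorem.

**Theorem 2.3** (Eliashberg & Mishachev, 2002, Theorem 3.1.1). *Let $\Sigma\subset\mathbb R^L$ be a compact polyhedron of positive codimension. For $0\le j\le k$, let $A_j$ be a smooth function from $\mathbb R^L$ to the symmetric $j$-linear maps on $\mathbb R^L$ with values in $\mathbb R^L$. For every $\eta>0$, there are a diffeomorphism $\Psi$ of $\mathbb R^L$ with $|\Psi-\mathrm{id}|<\eta$ and a smooth map $A$, defined on a neighbourhood of $\Psi(\Sigma)$, such that $|D^jA-A_j|<\eta$ there for $0\le j\le k$.*

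## 3. Results

### 3.1. The Hidden Dimension of a Log-NCDE

**Definition 3.1.** Let $F$ be a locally Lipschitz depth-$N$ field on $\mathbb R^u$ and let $K\subset\mathbb R^u$ be compact. Define $U(F,K)$ to be the least $U$ with the following property. For all $R,\varepsilon>0$, there are a SiLU network $f_\theta:\mathbb R^U\to\mathbb R^{U\times v}$ and linear maps $\iota:\mathbb R^u\to\mathbb R^U$ and $l:\mathbb R^U\to\mathbb R^u$ such that

$$\sup_t|l\tilde h_t-h_t|\le\varepsilon$$

for every control and partition with $\int|\lambda_t|\,dt\le R$ and every solution $h$ of (1) which stays in $K$. Here $\tilde h$ is the Log-NCDE solution, satisfying $\dot{\tilde h}_t=\bar f_\theta(\tilde h_t)\lambda_t$ and $\tilde h_0=\iota h_0$.

**Theorem 3.2.** *Let $n=\beta(v,\lfloor N/2\rfloor)$ and $n_0=n-\beta(v,\lfloor N/4\rfloor)$.*

*(i) For every $F$ and $K$,*
$$U(F,K)\le u+n+N-1.$$

*(ii) If $K$ is convex and $F(x)$ has rank $\min\{u,n\}$ on $\mathfrak L^{\lfloor N/2\rfloor}$ for every $x\in K$, then*
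$$U(F,K)\le\max\{u,n\}+N-1.$$

*(iii) If $K$ is the closed unit ball, then almost every constant $F$ satisfies the hypothesis of (ii) and*
$$U(F,K)\ge\max\Big\{u,\ \frac{u}{u+2}(n_0-1)\Big\}.$$

*Proof.* See Appendix D. ∎

For fixed $N$, both $n$ and $n_0$ are asymptotic to $v^{\lfloor N/2\rfloor}/\lfloor N/2\rfloor$. Hence the worst case has order $u+v^{\lfloor N/2\rfloor}$, and the ratio of the bounds in (ii) and (iii) tends to $1$ as $u,v\to\infty$. The threshold $n$ is at most of the order of the square root of $\beta(v,N)$. Table 1 compares the resulting output dimensions.

*Table 1. Sizes for $u=128$ and $v=7$, using the unconditional bound (i).*

| $N$ | NRDE output dimension | Log-NCDE hidden dimension | Log-NCDE output dimension |
|---|---|---|---|
| 2 | 3,584 | 136 | 952 |
| 3 | 17,920 | 137 | 959 |
| 4 | 93,184 | 159 | 1,113 |

### 3.2. Prescribing the Lie Brackets

**Theorem 3.3.** *Let $F$ be a depth-$N$ field on a compact set $K\subset\mathbb R^u$.*

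*(a) If $F(x)$ is injective on $\mathfrak L^{\lfloor N/2\rfloor}$ for every $x\in K$, then $F$ is attainable with $N-1$ spare units.*

*(b) If $F(x)$ is injective on $\mathfrak L^{N-1}$ for every $x\in K$, then $F$ is attainable with one spare unit. If, in addition, $\xi F=0$ for a continuous nowhere zero covector field $\xi$ on $K$, then $F$ is attainable with no spare units.*

*Proof.* Part (a) is proved in Appendix B and part (b) in Appendix C. ∎

No differential relation between the fields $F_w$ is assumed. The covector field in (b) exists whenever $K$ is convex, each $F(x)$ is injective, and $u>\beta(v,N)$, since vector bundles over $K$ are trivial. For example, any three pointwise independent vector fields on a closed ball in $\mathbb R^4$ are a uniform limit of triples $(f_1,f_2,[f_1,f_2])$.

The proof corrects one length $k$ at a time. A perturbation of size $r^{k-1}$, varying at scale $r$ along the $f_i$, changes the brackets of length $k$ and barely affects the shorter ones. The desired change has polynomial solutions on small boxes, but a partition of unity would create errors as large as the change itself. Holonomic approximation reduces the many local solutions to two. A spare coordinate then lets us pass from one to the other across an arbitrarily thin layer, with an error that does not depend on the layer's thickness.

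### 3.3. Rigidity

**Theorem 3.4.** *Let $F$ be a smooth depth-$N$ field on a closed ball $K\subset\mathbb R^u$, and set $f_i=F_{e_i}$.*

*(a) If $F(x)\mathfrak L^{N-1}=\mathbb R^u$ for every $x\in K$, and $F$ is attainable with no spare units, then $F=\bar f$.*

*(b) Suppose $F_{[e_i,e_j]}\ne[f_i,f_j]$ for some $i,j$, and fix $s\ge0$. There is $c>0$ such that, if $\bar g$ is within $\varepsilon\le c$ of $F\oplus0$ on $K\times[-1,1]^s$, then $\sup|Dg|\ge c/\varepsilon$ on that set.*

*Proof.* See Appendix E. ∎

For $n\le u\le\beta(v,N-1)$, almost every constant field is therefore attainable with $N-1$ spare units, but not with none. Taking $u=\beta(v,N-1)$ shows that the spare unit in Theorem 3.3(b) cannot be removed.

### 3.4. Limitations

The results concern the hidden dimension and exact solutions of (1). They do not bound the number of neurons in $f_\theta$, and they do not address training. The lower bound allows all piecewise linear controls, and is not claimed for a fixed partition with time as a channel. When $\beta(v,N-1)<u\le\beta(v,N)$, we do not determine which surjective fields are attainable with no spare units.

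## 4. Discussion

The Lie brackets make a difference in two ways. Below hidden dimension roughly $n$, they restrict expressivity. Two vector fields which vanish at a point have a bracket which vanishes there too, so a narrow Log-NCDE cannot respond to inputs that a NRDE detects.

Above this threshold, the restriction on expressivity disappears at a small cost in dimension, and a restriction on regularity takes its place. If the approximating networks are bounded in $\mathrm{Lip}(\gamma)$ for some $\gamma>N-1$, a subsequence converges in $C^{N-1}$, and the limit obeys the bracket relations. Theorem 3.4(b) quantifies this for brackets of length two. Thus it is the brackets *together with* control of the $\mathrm{Lip}(\gamma)$ norm, both present in Walker et al. (2024), which separate wide Log-NCDEs from NRDEs.

## 5. Conclusion

Log-NCDEs of a fixed hidden dimension can reproduce every NRDE of a given size. The dimension required is governed by the log-signature of half the depth. This follows from a flexibility theorem for iterated Lie brackets of every length. Two questions remain: whether one spare unit is enough in Theorem 3.3(a), and how quickly the $\mathrm{Lip}(\gamma)$ norm must grow at a general depth.

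## A. Additional Mathematical Details

Fix integers $k\ge2$ and $m$ with $\lfloor k/2\rfloor\le m\le k-1$, and write $\beta_m=\beta(v,m)$. Fix a compact set $K\subset\mathbb R^p$ and smooth vector fields $f_1,\dots,f_v$ such that $\bar f(x)$ is injective on $\mathfrak L^m$ for every $x\in K$. After a cutoff away from $K$, the $f_i$ have compact support. For a word $I=i_1\cdots i_d$, write $f_I=f_{i_1}\cdots f_{i_d}$.

All estimates are for $r\to0$. Constants may depend on anything fixed before $r$, but not on $r$ or on base points.

### A.1. Anisotropic Boxes

The geometry used here goes back to Rothschild & Stein (1976) and Nagel et al. (1985). We prove the statements needed.

Let $x\in K$. For $j\le\beta_m$, let $V_j=f_{\hat e_j}$, with weight $d_j=\deg\hat e_j$. For $\beta_m<j\le p$, let the $V_j$ be constant fields forming an orthonormal basis of $(\bar f(x)\mathfrak L^m)^\perp$, with weight $d_j=m$. Using their flows, define

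$$E_x(t)=e^{t_pV_p}\circ\dots\circ e^{t_1V_1}(x),\qquad Q(x,r)=E_x\{t:|t_j|<r^{d_j}\text{ for all }j\}.$$

By compactness, $E_x$ is a diffeomorphism on a ball whose radius is independent of $x$. Each derivative of $E_x$ and of its inverse $t^x$ is bounded uniformly in $x$. Hence $Q(x,r)$ has diameter $O(r)$ and volume comparable to $r^{\sum d_j}$.

For smooth $g$, we have $\partial^\alpha(g\circ E_x)(0)=V_1^{\alpha_1}\cdots V_p^{\alpha_p}g(x)$. Taking $g=t^x_j$ and applying the Poincaré–Birkhoff–Witt theorem gives the following property.

> **(P)** For $|I|\le m$, the number $f_It_j^x(x)$ does not depend on $f$ or $x$. It vanishes unless $j\le\beta_m$ and $|I|=d_j$.

A *move* is either a flow along some $V_j$, $j\le\beta_m$, for a time $O(r^{d_j})$, or a translation of length $O(r^m)$. Write $y\sim x$ if $y$ is reached from $x$ by a bounded number of moves. This holds for $y\in Q(x,Cr)$. The relation is symmetric and, after enlarging the constants, transitive.

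**Lemma A.1.** *Let $x\in K$, $y\sim x$, and $d\le m$. Suppose $g$ has uniformly bounded derivatives near $x$, and $f_Ig(x)=0$ whenever $|I|<d$. Then $f_Ig(y)=O(r^{d-|I|})$ for every word $I$. In particular, $y\in Q(x,Cr)$ for some constant $C$.*

*Proof.* Expand $g(y)$ by Taylor's theorem in the times of the moves, with a remainder of degree $d$. The remainder and all monomials of weight at least $d$ are $O(r^d)$. A monomial of smaller weight involves no translation. Its coefficient is therefore a combination of the numbers $f_Ig(x)$ with $|I|<d$, and vanishes. So $g(y)=O(r^d)$.

For $|I|<d$, apply this to $f_Ig$ with $d-|I|$ in place of $d$. For $|I|\ge d$ the estimate is trivial. The last claim follows by taking $g=t_j^x$ and using (P). ∎

Set $\kappa=k-\tfrac12$, and let $z\in\mathbb R$ be an additional variable.

**Definition A.2.** A family of smooth functions of $(x,z)$, indexed by $r$, has *order $s$* if every derivative made of $a$ factors $f_i$, $b$ factors $\partial_{x_j}$, and any number of factors $\partial_z$, in any arrangement, is $O(r^{s-a-\kappa b})$.

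Orders add under multiplication. A fixed smooth function of families of order $0$ has order $0$, and it may also depend periodically on $z$. Since $m<\kappa$, a function $g$ as in Lemma A.1 has order $d$ on $Q(x,Cr)$. In particular, $t^x_j/r^{d_j}$ has order $0$ there.

**Lemma A.3.** *There are constants $C$ and $L$ such that, for small $r$, there are finitely many boxes $Q_\alpha=Q(x_\alpha,Cr)$, with $x_\alpha\in K$, each meeting fewer than $L$ others. There are also functions $\chi_\alpha,\psi_\alpha\in C_c^\infty(Q_\alpha;[0,1])$ of order $0$ such that $\psi_\alpha=1$ near $\operatorname{supp}\chi_\alpha$, $|d\chi_\alpha|=O(r^{-m})$, and $\sum\chi_\alpha\le1$, with equality on $K$.*

*Proof.* Choose a maximal family of disjoint boxes $Q(x_\alpha,r)$. For $y\in K$, the box $Q(y,r)$ meets one of them. Hence $y\in Q(x_\alpha,C_1r)$ for some $\alpha$, by Lemma A.1. Take $C=4C_1$.

If $Q_{\alpha'}$ meets $Q_\alpha$, the same lemma gives $Q(x_{\alpha'},r)\subset Q(x_\alpha,C_2r)$. Comparing volumes bounds the number of such $\alpha'$.

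Using fixed bump functions of the variables $t_j^{x_\alpha}/r^{d_j}$, choose $\tilde\chi_\alpha$ equal to $1$ on $Q(x_\alpha,C_1r)$ and supported in $Q(x_\alpha,2C_1r)$. In the same way, choose $\psi_\alpha$ equal to $1$ on $Q(x_\alpha,3C_1r)$. Finally, set $\chi_\alpha=\tilde\chi_\alpha\prod_{\alpha'<\alpha}(1-\tilde\chi_{\alpha'})$. ∎

### A.2. Linearising the Lie Brackets

Let $H_i=f_i+B_i\partial_z$, where the $B_i$ have order $-1$ and may be zero. For $w\in\mathfrak L_d$, the field $H_w=f_w+B_w\partial_z$ lowers orders by $d$, and $B_w$ has order $-d$.

Given functions $a=(a_1,\dots,a_v)$ of $(x,z)$, introduce a new variable $y$. Define $a_w$ by requiring the brackets of the fields $H_i+a_i\partial_y$ to be $H_w+a_w\partial_y$. Vector-valued $a$ are treated componentwise. Then

$$a_{[e_i,w]}=H_ia_w-H_wa_i.\tag{2}$$

So for $w\in\mathfrak L_d$, the function $a_w$ is a universal linear combination of the $H_Ia_i$ with $|I|=d-1$. If $a$ is independent of $z$, then $a_w$ does not depend on $B$. If $a_i=H_i\phi$, then $a_w=H_w\phi$.

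**Lemma A.4.** *Let $a^1,\dots,a^q$ have order $k-1$, let $Z_1,\dots,Z_q$ be fixed compactly supported smooth vector fields on $\mathbb R^p$, and let $f'_i=H_i+\sum_ja_i^jZ_j$. For $w\in\mathfrak L_d$ with $d\le k$, the functions $a^j_w$ have order $k-d$, and the $\mathbb R^p$ component of $f'_w$ is*

$$f_w+\sum_ja_w^jZ_j+O(r^{1/2}).$$

*Proof.* The first claim follows from (2). Say that a vector field has *type $s$* if its $\mathbb R^p$ component has order $s$ and its $z$ component has order $s-k$. Such a field changes orders by at least $s-k$. Hence the bracket of fields of types $s$ and $s'$ has type $s+s'-k$. Bracketing with $H_i$ lowers the type by $1$.

Let $M_w=\sum_ja_w^jZ_j$ and write $f'_w=H_w+M_w+R_w$. We show by induction that $R_w$ has type $k-d+\frac12$, which proves the lemma. We have $R_{e_i}=0$ and

$$R_{[e_i,w]}=\sum_j\big(a_w^j[f_i,Z_j]-a_i^j[f_w,Z_j]\big)+(M_iB_w-M_wB_i)\partial_z+[M_i,M_w]+[H_i+M_i,R_w].$$

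The first term has no $z$ component and has order $k-d$. Since $M_i$ and $M_w$ have no $z$ component, the coefficient in the second term has order $k-1-d-\kappa=-d-\frac12$. The third term has no $z$ component and has order $(k-1)+(k-d)-\kappa=k-d-\frac12$. The fourth has type $k-d-\frac12$ by induction, because $M_i$ has type $k-1$. So all four terms have type $k-d-\frac12$. ∎

### A.3. Reduction to Two Local Solutions

In this subsection $B=0$. We look for $\mathfrak L_k$-valued functions $a_i$ such that $a_w\approx w$ for all $w\in\mathfrak L_k$. The next lemma is where the half-depth condition enters.

**Lemma A.5.** *For each $x\in K$, there are $\mathfrak L_k$-valued functions $a_i^x$ near $x$, with uniformly bounded derivatives and of order $k-1$ on $Q(x,Cr)$, such that $a^x_w(x)=w$ for all $w\in\mathfrak L_k$.*

*Proof.* Let $\mathcal G$ be the free nilpotent group of step $k$ on $v$ generators. Since $2(m+1)>k$, the ideal $\mathfrak a=\mathfrak L_{m+1}\oplus\dots\oplus\mathfrak L_k$ of its Lie algebra is abelian. Use the coordinates

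$$\mathfrak a\times\mathbb R^{\beta_m}\ni(y,t)\mapsto\exp(y)\exp(t_1\hat e_1)\cdots\exp(t_{\beta_m}\hat e_{\beta_m}).$$

Left multiplication by $\exp\mathfrak a$ translates $y$. So the left-invariant field generated by $w$ has the form $Y_w+\tilde P_w(t)\cdot\partial_y$, where $\tilde P_w$ is a polynomial and $Y_w$ is the left-invariant field on $\mathcal G/\exp\mathfrak a$.

Let $P_w$ be the $\mathfrak L_k$ component of $\tilde P_w$. These polynomials satisfy (2) with $Y$ in place of $H$. Dilations are automorphisms, so $P_i$ is homogeneous of weight $k-1$. Elements of $\mathfrak L_k$ are central, so $P_w=w$ for $w\in\mathfrak L_k$.

Set $a_i^x=P_i\circ t^x$, which has order $k-1$. Apply $f_I$, with $|I|=k-1$, to a monomial in $t^x$ of weight $k-1$. By (P), a term in the Leibniz expansion survives at $x$ only if each factor $t_j^x$ receives at least $d_j$ derivatives, and hence exactly $d_j$. Property (P) also applies to $Y$, whose chart at the origin is $t$. Therefore $f_Ia_i^x(x)=Y_IP_i(0)$, and so $a_w^x(x)=P_w(0)=w$. ∎

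Call a map $A:\mathbb R^L\to\mathbb R^L$ *$\eta$-frozen at $y$* if $|A(y)-y|\le\eta$ and $|D^jA(y)|\le\eta$ for $1\le j\le k$.

**Lemma A.6.** *For every $\eta\in(0,1)$, there are smooth maps $A^0,A^1:\mathbb R^L\to\mathbb R^L$ and $\vartheta:\mathbb R^L\to[0,1]$ such that, on $[0,1]^L$, $A^0$ is $\eta$-frozen where $\vartheta<1$ and $A^1$ is $\eta$-frozen where $\vartheta>0$.*

*Proof.* Divide $[-1,2]^L$ into cubes of diameter less than $\eta/2$, and let $\Sigma$ be the union of their boundaries. Apply Theorem 2.3 with tolerance $\eta/4$, $A_0(y)=y$, and $A_j=0$ for $j\ge1$. This gives a diffeomorphism $\Psi$ and a map $A^0$ which is $\eta$-frozen on an open set $O\supset\Psi(\Sigma)$. Choose $\vartheta$ equal to $0$ near $\Psi(\Sigma)$ and equal to $1$ outside a compact subset of $O$. Cut off $A^0$ away from that subset.

The images under $\Psi$ of the open cubes are disjoint, have diameter less than $\eta$, and cover $[0,1]^L\setminus\Psi(\Sigma)$. Each image meets $\operatorname{supp}\vartheta$ in a compact set. Near that set, let $A^1$ be constant and equal to a point of the image, and cut it off inside the image. ∎

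**Lemma A.7.** *Fix $\eta>0$. For small $r$, there are $\mathfrak L_k$-valued functions $c_i^0,c_i^1$ on $\mathbb R^p$ of order $k-1$, and a function $\tau:\mathbb R^p\to[0,1]$ of order $0$, such that on $K$, for all $w\in\mathfrak L_k$ with $|w|\le1$,*

$$|c_w^0-w|\le\eta\ \text{ where }\tau<1,\qquad|c_w^1-w|\le\eta\ \text{ where }\tau>0.\tag{3}$$

*Proof.* Colour the boxes of Lemma A.3 with $L$ colours, so that boxes of one colour are disjoint. Summing over the boxes of colour $\ell$, set $\chi^\ell=\sum\chi_\alpha$ and $a^\ell=\sum\psi_\alpha a^{x_\alpha}$. Then $\chi=(\chi^1,\dots,\chi^L)$ has order $0$ and takes values in $[0,1]^L$, and each $a^\ell$ has order $k-1$. On $\operatorname{supp}\chi^\ell$, Lemma A.5 gives $a^\ell_w=w+O(r)$. Hence $\sum_\ell\chi^\ell a^\ell_w=w+O(r)$ on $K$.

Apply Lemma A.6 with a tolerance $\eta'$, and set

$$\tau=\vartheta\circ\chi,\qquad c_i^\nu=\sum_\ell(A^\nu_\ell\circ\chi)\,a_i^\ell\quad(\nu=0,1).$$

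Suppose $A^\nu$ is $\eta'$-frozen at $\chi(x)$. The chain rule gives $|f_I(A^\nu\circ\chi)(x)|\le C\eta'r^{-|I|}$ for $1\le|I|\le k-1$. The Leibniz rule then gives $|c_w^\nu-\sum_\ell\chi^\ell a_w^\ell|\le C'\eta'$ at $x$. Neither constant depends on $\eta'$ or $r$. Choose $\eta'$ with $C'\eta'\le\eta/2$, and then take $r$ small. ∎

## B. Proof of Theorem 3.3(a)

The proof uses two lemmas. The first constructs a switch on a circle. The second uses it to join $c^0$ to $c^1$.

### B.1. A Switch

**Lemma B.1.** *There are smooth functions $\sigma(t,z)$ and $\phi(t,z)$, with $\sigma$ and $\phi-z$ both $1$-periodic in $z$, such that:*

1. *$\sigma=0$ and $\partial_t\phi=0$ when $t\le1$ or $t\ge7$;*
2. *$\sigma=1$ and $\phi=z$ when $2\le t\le3$;*
3. *$0\le\partial_z\phi\le3$;*
4. *near each point where $t>2$ and $\partial_z\phi\ne0$, $\sigma$ is identically $0$ or identically $1$.*

*Proof.* Take disjoint closed arcs $J_0,J_1\subset\mathbb R/\mathbb Z$ of length $2/5$. Let $\rho_0,\rho_1\le3$ be smooth probability densities supported in their respective interiors. Let $\sigma_*$ be smooth, equal to $0$ on $J_0$, and equal to $1$ on $J_1$. Prescribe $\sigma$ and $\rho$ at integer values of $t$ as follows.

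| $t$ | $\le1$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $\sigma$ | 0 | 1 | 1 | 1 | $\sigma_*$ | $\sigma_*$ | 0 |
| $\rho$ | 1 | 1 | 1 | $\rho_1$ | $\rho_1$ | $\rho_0$ | $\rho_0$ |

Between consecutive integers, take smooth convex interpolations which are constant near the endpoints. Set $\phi(t,z)=\int_0^z\rho(t,z')\,dz'$. Properties 1 to 3 are immediate. For property 4, note that $\sigma=1$ when $2\le t\le4$. For $t\ge4$, $\rho$ is nonzero only inside $J_1$ when $t<6$, where $\sigma=1$, and inside $J_0$ when $t>5$, where $\sigma=0$. ∎

### B.2. Correcting One Length

**Lemma B.2.** *In the setting of Appendix A, let $G$ be a depth-$k$ field on $K$ which vanishes on $\mathfrak L^{k-1}$. Then the depth-$k$ field $\bar f+G$ is attainable with one spare unit.*

*Proof.* By approximation, assume $G$ is smooth and compactly supported. Let $Z_1,\dots,Z_q$ be its values on the Hall elements of degree $k$. Fix $\eta>0$ and take $c^0,c^1,\tau$ from Lemma A.7. Let $\Delta^1,\dots,\Delta^q$ be the Hall coordinates of $\Delta=c^1-c^0$.

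We switch one coordinate at a time, in the disjoint layers $\{0<T_j<8\}$, where $T_j=8(q\tau-j+1)$. Let $\mu=\Lambda r^{-k}$, with $\Lambda$ a constant to be chosen, and define

$$B_i=\mu\sum_{j=1}^q\sigma(T_j,z)\Delta_i^j,\qquad H_i=f_i+B_i\partial_z.$$

Then $B_i$ has order $-1$, and only the $j$th term is present in the $j$th layer. Define

$$b_i^j=\begin{cases}0,&T_j<3,\\ \Delta_i^j-\mu^{-1}H_i\big(\phi(T_j,z)\big),&2<T_j<8,\\ \Delta_i^j,&T_j>7.\end{cases}$$

The definitions agree on the overlaps. When $2<T_j<3$, we have $\phi=z$ and $H_iz=\mu\Delta_i^j$. When $7<T_j<8$, we have $B_i=0$ and $\partial_t\phi=0$. Thus $a=c^0+b$ is smooth, periodic in $z$, and of order $k-1$.

Let $x\in K$, and let $w\in\mathfrak L_k$ with $|w|\le1$. If $\tau(x)=0$, then $a=c^0$ near $\{x\}\times\mathbb R$. If $\tau(x)=1$, then $a=c^1$ there. In both cases, (3) gives $|a_w-w|\le\eta$.

Suppose $0<\tau(x)<1$. Then (3) gives $|c_w^0-w|\le\eta$ and $|\Delta_w|\le2\eta$. In the first and third regions, $b_w^j$ equals $0$ and $\Delta_w^j$ respectively. In the middle region,

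$$b_w^j=\Delta_w^j-\mu^{-1}\big(\partial_z\phi\;B_w+\partial_t\phi\;f_wT_j\big).$$

Near a point where $\partial_z\phi\ne0$, property 4 shows that $B_i=\mu\sigma\Delta_i^j$ with $\sigma$ a constant in $\{0,1\}$. This is independent of $z$, so $B_w=\mu\sigma\Delta_w^j$ there. Therefore, throughout the middle region,

$$b_w^j=(1-\sigma\,\partial_z\phi)\Delta_w^j-\mu^{-1}\partial_t\phi\;f_wT_j.$$

Here $|1-\sigma\,\partial_z\phi|\le2$. Also $f_wT_j=O(r^{-k})$, with a constant which depends on $\eta$ but not on $\Lambda$. For large $\Lambda$, we conclude that $|a_w-w|\le6\eta$ on $K\times\mathbb R$.

Set $f'_i=H_i+\sum_ja_i^jZ_j$. By Lemma A.4, the $\mathbb R^p$ component of $\bar f'$ on $\mathfrak L^k$ is within $6\eta\sup|G|+O(r^{1/2})$ of $\bar f+G$ on $K\times\mathbb R$. Choose $\eta$, then $\Lambda$, then $r$ to make this small. By periodicity, the $z$ component is bounded on $K\times\mathbb R$. Pushing $f'$ forward by $(x,z)\mapsto(x,\varepsilon z)$ makes that component arbitrarily small and preserves the other estimate. ∎

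### B.3. Proof of Theorem 3.3(a)

We show that $F|_{\mathfrak L^k}$ is attainable with $k-1$ spare units, for $1\le k\le N$. For $k=1$, this is approximation by smooth vector fields.

For $k\ge2$, choose $f$ on $\mathbb R^{u+k-2}$ such that $\bar f$ is close to $F\oplus0$ on $\mathfrak L^{k-1}$, over $K\times[-1,1]^{k-2}$. Since $\lfloor k/2\rfloor\le k-1$, a close enough approximation is injective on $\mathfrak L^{\lfloor k/2\rfloor}$. Apply Lemma B.2 with $m=\lfloor k/2\rfloor$, and with $G=(F\oplus0)-\bar f$ on $\mathfrak L_k$. ∎

## C. Proof of Theorem 3.3(b)

We use the setting of Appendix A with $m=k-1$. Let $\mathcal A$ be the uniform closure of the bracket fields among depth-$k$ fields on $K$.

### C.1. Projecting a Bracket Field

The next construction makes the vector fields tangent to thin disjoint stacks of hypersurfaces, and then compresses the space between the stacks. It is in the spirit of the fragmentation technique of Thurston (1974).

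**Lemma C.1.** *Let $\xi$ and $W$ be continuous covector and vector fields on $K$, with $\xi(W)=1$ and $\xi(f_w)=0$ for all $w\in\mathfrak L^{k-1}$. Then the field $w\mapsto f_w-\xi(f_w)W$ belongs to $\mathcal A$.*

*Proof.* Near $K$, the annihilator of $\bar f\mathfrak L^{k-1}$ is a smooth bundle. By smoothing, projecting $\xi$ onto this bundle, and normalising $W$, we may assume that $\xi$ and $W$ are smooth and compactly supported, and that the hypotheses hold near a compact neighbourhood $K_1$ of $K$. Apply Lemma A.3 to $K_1$.

*Phases.* Using the chart at $x_\alpha$, define

$$\pi_\alpha=\sum_{j>\beta_m}\xi(x_\alpha)(V_j)\,t_j^{x_\alpha}.$$

Then $d\pi_\alpha=\xi$ at $x_\alpha$, and (P) gives $f_I\pi_\alpha(x_\alpha)=0$ for $|I|\le k-1$. By Lemma A.1, $f_i\pi_\alpha$ has order $k-1$ on $Q_\alpha$. Moreover, at points $y\sim x_\alpha$,

$$d\pi_\alpha=\xi+O(r),\qquad f_w\pi_\alpha=O(r^{k-d})\quad(w\in\mathfrak L_d).$$

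If $Q_\alpha$ meets $Q_{\alpha'}$, each move therefore changes $\pi_\alpha-\pi_{\alpha'}$ by $O(r^k)$. So this difference has oscillation $O(r^k)$ on $Q_\alpha\cap Q_{\alpha'}$.

Set $\zeta_\alpha=r^{-\kappa}\pi_\alpha-\theta_\alpha$. Choose the constants $\theta_\alpha$ one after another so that

$$\operatorname{dist}(\zeta_\alpha-\zeta_{\alpha'},\mathbb Z)>\frac1{3L}\quad\text{on }Q_\alpha\cap Q_{\alpha'},\quad\alpha\ne\alpha'.\tag{4}$$

This is possible because a box has fewer than $L$ neighbours, and each excludes an arc of $\mathbb R/\mathbb Z$ of length at most $\frac2{3L}+O(r^{1/2})<\frac1L$.

*Tangency.* Choose smooth $1$-periodic functions $\sigma$ and $\rho\ge0$ such that $\rho$ has mean $1$, $\sigma=1$ near $\operatorname{supp}\rho$, and $\sigma$ is supported within $\frac1{6L}$ of $\mathbb Z$. A nontrivial derivative of $\zeta_\alpha$ with $a$ factors $f_i$ and $b$ factors $\partial_{x_j}$ is $O(r^{-a-\kappa b})$. Hence $\sigma(\zeta_\alpha)$ has order $0$. Define

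$$f'_i=f_i+b_iW,\qquad b_i=-\sum_\alpha\psi_\alpha\,\sigma(\zeta_\alpha)\frac{f_i\pi_\alpha}{W\pi_\alpha}.$$

Since $W\pi_\alpha=1+O(r)$, the $b_i$ have order $k-1$. For $w\in\mathfrak L^k$, Lemma A.4 gives

$$f'_w=f_w+b_wW+o(1),\qquad b_w=O(1).\tag{5}$$

By (4), the summands of $b_i$ have disjoint supports. So $f'_i\pi_\alpha=0$ on a neighbourhood of the support of $\chi_\alpha\rho(\zeta_\alpha)$. Taking brackets,

$$\chi_\alpha\,\rho(\zeta_\alpha)\,f'_w\pi_\alpha=0\quad\text{for every }w.\tag{6}$$

*Compression.* Fix $\eta\in(0,1)$, let $\Gamma$ be a periodic primitive of $\rho-1$, and set

$$\varphi=(1-\eta)r^\kappa\sum_\alpha\chi_\alpha\Gamma(\zeta_\alpha),\qquad\Phi=\mathrm{id}+\varphi W.$$

Since $|d\chi_\alpha|=O(r^{1-k})$,

$$d\varphi=(1-\eta)\sum_\alpha\chi_\alpha\big(\rho(\zeta_\alpha)-1\big)d\pi_\alpha+O(r^{1/2}),\qquad D\Phi=\mathrm{Id}+W\otimes d\varphi+o(1).$$

Thus $d\varphi$ is bounded and $\det D\Phi=1+d\varphi(W)+o(1)\ge\eta+o(1)$. For small $r$, $\Phi$ is a local diffeomorphism equal to the identity outside a compact set. It is therefore a covering of $\mathbb R^p$, and so a diffeomorphism.

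On $K_1$, (6) gives $d\varphi(f'_w)=-(1-\eta)\xi(f'_w)+o(1)$. Combining this with (5),

$$D\Phi\,f'_w=f_w-\xi(f_w)W+\eta\,\xi(f'_w)W+o(1).$$

The left side is the $w$-bracket of the fields $\Phi_*f'_i$, evaluated at $\Phi(x)$. Now $\Phi\to\mathrm{id}$ uniformly, so $\Phi^{-1}(K)\subset K_1$ for small $r$. Also, $\xi(f'_w)$ is bounded independently of $r$ and $\eta$. Letting $r\to0$ and then $\eta\to0$ proves the lemma. ∎

### C.2. Correcting One Length

**Lemma C.2.** *Let $T$ be a depth-$k$ field on $K$ which agrees with $\bar f$ on $\mathfrak L^{k-1}$. Suppose $\xi T=0$ for a continuous nowhere zero covector field $\xi$. Then $T\in\mathcal A$.*

*Proof.* Call a depth-$k$ field *admissible* if it agrees with $\bar f$ on $\mathfrak L^{k-1}$ and is annihilated by $\xi$. Choose a continuous $W$ with $\xi(W)=1$. Lemma C.1 gives one admissible field in $\mathcal A$. Two admissible fields differ by a finite sum of terms $w\mapsto\omega(w)Z$, where $\omega$ is a Hall coordinate of degree $k$ and $Z$ is continuous with $\xi(Z)=0$. It therefore suffices to show that $T'+\omega Z\in\mathcal A$ whenever $T'\in\mathcal A$ is admissible.

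Choose $g$ with $\bar g$ within $\eta$ of $T'$. For small $\eta$, $\bar g$ is injective on $\mathfrak L^{k-1}$. By smoothing and projecting, choose smooth $\xi^*,W^*,Z^*$, which converge uniformly to $\xi,W,Z$ as $\eta\to0$, such that on $K$

$$\xi^*(\bar g\mathfrak L^{k-1})=0,\qquad\xi^*(W^*)=1,\qquad\xi^*(Z^*)=0.$$

Apply Lemma A.7 to $g$, and let $c^0,c^1$ now denote the $\omega$ coordinates of the functions obtained. Set

$$g'_i=g_i+c_i^0Z^*+(c_i^1-c_i^0)W^*.$$

By Lemma A.4, as $r\to0$,

$$g'_w=g_w+c_w^0Z^*+(c_w^1-c_w^0)W^*+o(1),$$

where $c_w^0$ and $c_w^1$ are $O(1)$ for $w\in\mathfrak L_k$ and $O(r)$ for $w\in\mathfrak L^{k-1}$. In particular, $\bar g'\to\bar g$ on $\mathfrak L^{k-1}$. Hence there are $\xi'=\xi^*+o(1)$ and $W'=W^*-\tau Z^*+o(1)$ which satisfy the hypotheses of Lemma C.1 for $g'$. For each small $r$, that lemma shows that $\mathcal A$ contains

$$g'_w-\xi'(g'_w)W'=g_w+\big((1-\tau)c_w^0+\tau c_w^1\big)Z^*-\xi^*(g_w)(W^*-\tau Z^*)+o(1).$$

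By (3), $(1-\tau)c_w^0+\tau c_w^1$ is within $\eta+o(1)$ of $\omega(w)$ when $|w|\le1$. Since $\xi T'=0$, we also have $\xi^*(g_w)\to0$ as $\eta\to0$. Letting $r\to0$ and then $\eta\to0$ gives $T'+\omega Z\in\mathcal A$. ∎

### C.3. Proof of Theorem 3.3(b)

Suppose first that $\xi$ exists. We show by induction that $F|_{\mathfrak L^k}$ is a uniform limit of bracket fields, the case $k=1$ being clear. Choose $f$ with $\bar f$ close to $F$ on $\mathfrak L^{k-1}$, and hence injective there. Let $\xi^*$ be the orthogonal projection of $\xi$ onto the annihilator of $\bar f\mathfrak L^{k-1}$. It is close to $\xi$, and so nowhere zero.

Let $T=\bar f$ on $\mathfrak L^{k-1}$. For $w\in\mathfrak L_k$, let $T_w$ be the orthogonal projection of $F_w$ onto $\ker\xi^*$. Then $T\in\mathcal A$ by Lemma C.2, and $T$ can be made arbitrarily close to $F|_{\mathfrak L^k}$. This completes the induction.

For the statement with one spare unit, apply this result to $F\oplus0$ on $K\times[-1,1]$, with $\xi=dz$. ∎

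## D. Proof of Theorem 3.2

### D.1. Upper Bounds

We first choose a compact neighbourhood $K_1$ of $K$ and a continuous map $G:K_1\to\mathrm{Hom}(\mathfrak L^N,\mathbb R^b)$ such that $(F,G)$ is everywhere injective on $\mathfrak L^{\lfloor N/2\rfloor}$.

For (i), take $b=n$ and let $G$ be the projection onto $\mathfrak L^{\lfloor N/2\rfloor}$. For (ii), take $b=\max\{n-u,0\}$. The kernels of $F(x)$ on $\mathfrak L^{\lfloor N/2\rfloor}$ form a bundle of rank $b$ over $K$, which is trivial because $K$ is convex. Let $G$ be the orthogonal projection onto this bundle followed by a trivialisation. Extend $G$ continuously and take $K_1$ small.

Given $R$, let $R'=1+R(1+\sup|G|)$. Apply Theorem 3.3(a) to the field $(x,y)\mapsto(F(x),G(x))$ on $K_1\times[-R',R']^b$. For any $\eta\in(0,1)$, this gives a bracket field at distance less than $\eta$ from $(F,G,0)$ on

$$\Omega=K_1\times[-R',R']^b\times[-1,1]^{N-1}.$$

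Networks with one hidden layer and a smooth non-polynomial activation approximate any smooth function in $C^{N-1}$ on compact sets (Pinkus, 1999, Theorem 4.1). Brackets of length at most $N$ depend continuously on the vector fields in this norm. So the bracket field can be taken to be $\bar f_\theta$ for a SiLU network $f_\theta$.

Let $\iota h=(h,0,0)$ and $l(x,y,z)=x$, and let $L_F$ be a Lipschitz constant for $F$ on $K_1$. While $\tilde h=(x,y,z)$ remains in $\Omega$, Grönwall's inequality and direct integration give

$$|x_t-h_t|\le\eta Re^{L_FR},\qquad|y_t|\le R'-1,\qquad|z_t|\le\eta R.$$

For small $\eta$, the solution therefore never reaches the boundary of $\Omega$, and $|l\tilde h_t-h_t|\le\varepsilon$. Hence $U(F,K)\le u+b+N-1$. ∎

### D.2. Lower Bound

The argument is a robust form of the Lie rank obstruction of Fliess (1983), combined with a dimension count of Buhler et al. (1987).

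Almost every constant $F$ satisfies the rank condition. Since $l\iota$ must approximate the identity on the unit ball, $U(F,K)\ge u$.

Let $m=\lfloor N/2\rfloor$, and let $E$ be the span of the Hall elements with degree in $(m/2,m]$. Then $\dim E=n_0$. Let $a<b$ be two such elements. If $b=[b',b'']$, then $\deg b'\le m/2<\deg a$, so $b'<a$. Hence $[a,b]$ is a Hall element, and the bracket map $\Lambda^2E\to\mathfrak L^N$ is injective.

Call a subspace $P\subset E$ *isotropic* for $F$ if $F[a,b]=0$ for all $a,b\in P$. For a given $P$ of dimension $j$, this imposes $uj(j-1)/2$ independent linear conditions on $F$. The subspaces of dimension $j$ form a manifold of dimension $j(n_0-j)$. So almost every $F$ has no isotropic subspace of dimension $j$ whenever $j(n_0-j)<uj(j-1)/2$, that is, whenever

$$j>\frac{2n_0+u}{u+2}.\tag{7}$$

Fix such an $F$, and suppose $U<u(n_0-1)/(u+2)$. Then $j=n_0-U$ satisfies (7). By compactness of the Grassmannian and rescaling, there is $c\in(0,1)$ such that every $j$-dimensional $P\subset E$ contains $a,b$ with $|[a,b]|\le1$ and $|F[a,b]|=c$.

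Consider any Log-NCDE of hidden dimension $U$, with any initial state $\tilde h_0$. The kernel of $\bar f_\theta(\tilde h_0)$ on $E$ has dimension at least $j$, so it contains such a pair $a,b$. The corresponding two vector fields vanish at $\tilde h_0$, and hence so does their bracket.

Take a single interval and a control whose log-signature is $[a,b]$. The state of the Log-NCDE does not move. The NRDE started at $0$ stays in $K$ and moves a distance $c$. So the error is at least $c/2$ at one of the two endpoints, whatever the readout. ∎

## E. Proof of Theorem 3.4

**(a)** Let $\bar g^\nu\to F$ uniformly on $K$. Fix $i$ and an interior point $x_0$. Choose $w_1,\dots,w_u\in\mathfrak L^{N-1}$ such that the fields $F_{w_j}$ form a frame near $x_0$. Let $M^\nu$ be the matrix with columns $g^\nu_{w_j}$. The matrix with columns $g^\nu_{[e_i,w_j]}$ can be written as $M^\nu C^\nu$, where $C^\nu$ converges uniformly near $x_0$.

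Let $\varphi^\nu_t$ and $\varphi_t$ be the flows of $g_i^\nu$ and $f_i$. Since $f_i$ is Lipschitz, $\varphi_t^\nu\to\varphi_t$ uniformly for $x$ near $x_0$ and small $|t|$. For $w\in\mathfrak L^{N-1}$,

$$\frac{d}{dt}\Big((D\varphi_t^\nu)^{-1}g_w^\nu(\varphi_t^\nu)\Big)=(D\varphi_t^\nu)^{-1}g^\nu_{[e_i,w]}(\varphi_t^\nu).\tag{8}$$

Thus $Y_t^\nu=(D\varphi_t^\nu)^{-1}M^\nu(\varphi_t^\nu)$ solves $\dot Y^\nu_t=Y^\nu_tC^\nu(\varphi_t^\nu)$, with $Y_0^\nu=M^\nu$. The coefficients and initial values of this linear equation converge uniformly, so $Y_t^\nu$ converges uniformly to an invertible limit. Hence $D\varphi_t^\nu=M^\nu(\varphi_t^\nu)(Y_t^\nu)^{-1}$ converges uniformly, necessarily to $D\varphi_t$.

We can now pass to the limit in the integrated form of (8). Differentiating the result at $t=0$ gives $[f_i,F_w]=F_{[e_i,w]}$ at $x_0$. Induction on the degree gives $F=\bar f$ in the interior of $K$, and continuity extends this to $K$.

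**(b)** Regard $f_i$ as a field on $\mathbb R^{u+s}$ and write $g_i=f_i+\delta_i$, so that $|\delta_i|\le\varepsilon$. Choose a smooth covector field $\omega$, compactly supported in the interior of $K\times[-1,1]^s$, with $\int\omega(F_{[e_i,e_j]}-[f_i,f_j])=1$. Then

$$1+O(\varepsilon)=\int\omega\big([f_i,\delta_j]+[\delta_i,f_j]+[\delta_i,\delta_j]\big).$$

After integration by parts, the first two terms are $O(\varepsilon)$. The third is $O(\varepsilon(1+\sup|Dg|))$. For small $\varepsilon$, this forces $\sup|Dg|\ge c/\varepsilon$. ∎
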